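# Eliciting Robust Preferences without a Parametric Model when Scenario Costs Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the elicitation of a preference over $m$-scenario cost vectors when it is only known to be transitive, Pareto monotone and consistent with the transfer principle. The goal is to predict all but a fraction $\varepsilon$ of the comparisons between vectors drawn from a known distribution. We count questions, not running time. For every fixed small $\varepsilon$, we first show that $\exp(\Omega(\sqrt m))$ questions can be necessary if the transfer principle is weakened to symmetry. We then show that, with the transfer principle, $\exp((\log m)^{1/2+o(1)})$ questions suffice when the costs are i.i.d., or are arbitrary nominal costs plus i.i.d. exponential delays. The exponent $1/2$ is optimal. Finally, for arbitrary independent costs in $\{0,\ldots,C\}$, we show that $(mC)^{O((\log\log mC)^4)}$ questions suffice, while $m^{\Omega(1/\varepsilon^2)}$ can be necessary with $C=2m^3$.

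## 1 INTRODUCTION

In a state space graph whose costs depend on $m$ scenarios, each path is valued by a vector of $m$ costs. Perny and Spanjaard (2003) express the robustness of a preference over such vectors by two axioms, P-Monotonicity and the Transfer Principle, which lead to Lorenz dominance. Since exponentially many paths can be non-dominated, they add further axioms to obtain an ordered weighted average (OWA), and they leave open the elicitation of its weights. Work on eliciting or learning such criteria has followed two directions:

• *assuming a parametric criterion:* one searches for the weights of an OWA (Benabbou et al., 2015; Bourdache and Perny, 2019) or the parameters of a power mean (Pardeshi et al., 2024). The decision maker is then represented within the chosen family.

• *assuming only monotonicity:* monotone Boolean functions of $m$ independent variables can be learned to constant accuracy from $\exp(\tilde O(\sqrt m))$ examples (Bshouty and Tamon, 1996; Harms and Yoshida, 2022). This exponential growth is unavoidable (Blais et al., 2015; Black, 2024).

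Robust preferences lie between these two cases. The parametric family already misses natural ones.

**Example 1.** *In the example of Perny and Spanjaard, the non-dominated paths have costs $(9,9)$, $(10,7)$ and $(5,11)$. Their Lorenz vectors are $(9,18)$, $(10,17)$ and $(11,16)$. The second is the midpoint of the other two, so no OWA ranks it strictly first. Consider a planner who first tries to keep the worst cost at most 10 and the total at most 17, and then minimizes the total. This planner satisfies both robustness axioms and strictly prefers $(10,7)$.*

The aim of the paper is to determine the price of eliciting a preference from the two axioms alone. Let $Q$ be the number of questions needed to predict, with error $\varepsilon$, comparisons between vectors drawn from a known distribution. The results are the following, the lower bounds holding for small $\varepsilon$ and for $m$ large in terms of $\varepsilon$.

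• For i.i.d. costs with any law, and for arbitrary nominal costs plus i.i.d. exponential delays,
$$\log Q=O\big(\varepsilon^{-1}\sqrt{\log m}\,\log(\varepsilon^{-1}\log m)\big).$$
For i.i.d. exponential costs, $\log Q=\Omega(\varepsilon^{-1}\sqrt{\log m/\log\log m})$.

• For arbitrary independent costs in $\{0,\ldots,C\}$, with $d=\log_2(2mC)$,
$$\log Q=O\big(\varepsilon^{-2}\,d\,\log^4(d/\varepsilon)\big).$$
Some such distributions with $C=2m^3$ require $\log Q=\Omega(\varepsilon^{-2}d)$.

• If the Transfer Principle is weakened to Symmetry, both exponential delays and independent integer costs can require $\log Q=\Omega(\varepsilon^{-1}\sqrt m)$.

In these two settings, for fixed $\varepsilon$ and polynomially bounded $C$, the Transfer Principle thus turns an exponential number of questions into a subpolynomial and an almost polynomial number, respectively.

Section 2 defines elicitation. Section 3 proves the lower bounds and describes the procedure. Section 4 analyzes it for identical laws and exponential delays, and Section 5 for arbitrary independent integer costs.

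## 2 DEFINING ELICITATION

Throughout, $m\ge3$ and $\varepsilon$ is smaller than a suitable absolute constant. Implicit constants are absolute unless stated otherwise. Relations and functions are assumed measurable.

**Definition 1.** *Let $x_{(1)}\ge\cdots\ge x_{(m)}$ be the sorted components of $x\in\mathbb R_+^m$. Its Lorenz vector $L(x)$ and its excess function $T(x)$ are*
$$L_k(x)=\sum_{i\le k}x_{(i)},\qquad T_s(x)=\sum_i(x_i-s)_+ .$$
*A function $f$ is* L-increasing *if $L(x)\le L(y)$ implies $f(x)\le f(y)$.*

With $L_0=0$, we have $T_s=\max_k(L_k-ks)$ and $L_k=\min_s(ks+T_s)$, the minimum being attained at $s=x_{(k)}$. Hence $L(x)\le L(y)$ if and only if $T(x)\le T(y)$. For vectors in $\{0,\ldots,C\}^m$, only $s\in\{0,\ldots,C\}$ matters.

We write $x\succsim y$ when $x$ is at least as good as $y$. The axioms are:

**P-Monotonicity.** If $x\le y$ componentwise, then $x\succsim y$, strictly if $x\ne y$.

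**Transfer Principle.** If $0\le t\le x_i-x_j$, then $x-te_i+te_j\succsim x$.

For transitive relations, the second axiom implies:

**Symmetry.** A vector is indifferent to each of its permutations.

**Definition 2.** *A* robust preference *is a transitive relation on $\mathbb R_+^m$ satisfying P-Monotonicity and the Transfer Principle.*

Completeness and continuity are not required. By a theorem of Chong (1976), recalled as Theorem 1 by Perny and Spanjaard, $L(x)\le L(y)$ implies $x\succsim y$ for every robust preference.

**Definition 3.** *An* elicitation procedure *knows a distribution $P$ on $\mathbb R_+^m$. It asks questions "is $x\succsim y$?", possibly adaptively and at random, and outputs a relation. Its* error *is the probability that this relation disagrees with $\succsim$ on a pair drawn from $P\otimes P$. We denote by $Q(P,\varepsilon)$ the least number of questions that gives expected error at most $\varepsilon$ for every robust preference.*

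The following model includes nominal costs with exponential delays, and allows some dependence between scenarios.

**Definition 4.** *A* delay model of order $r$ *is the law of*
$$x=a(Z_1,\ldots,Z_p)+\mu_1E^1+\cdots+\mu_qE^q,\qquad p+q\le r .$$
*Here $a:\mathbb R^p\to\mathbb R_+^m$ is nondecreasing, the $\mu_j$ are positive, and each $E^j$ has i.i.d. standard exponential components. The real variables $Z_j$ and the vectors $E^j$ are independent.*

## 3 ELICITATION OF ROBUST PREFERENCES

### 3.1 QUERY COMPLEXITY

Define the distance between two preferences as their probability of disagreement under $P\otimes P$. If $2^N$ preferences are pairwise more than $4\varepsilon$ apart, then $N-1$ questions are needed. Indeed, for some fixed choice of its coins, the procedure has error at most $2\varepsilon$ on half of them, and these must produce distinct sequences of answers.

The first construction is the random formula of Talagrand (1996), used as in Black (2024).

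**Lemma 1.** *Fix $\varepsilon$ and let the even integer $n$ tend to infinity. Suppose that the bits $z_0(x),\ldots,z_n(x)$ have a joint law within total variation $o(1)$ of uniform. For a monotone Boolean $f$, let $\succsim_f$ minimize lexicographically*
$$\Big(f(z_1,\ldots,z_n),\ z_0,\ \sum_i x_i\Big).$$
*Eliciting the preferences $\succsim_f$ with error $\varepsilon$ requires $\exp(\Omega(\sqrt n/\varepsilon))$ questions.*

**Proof.** Let $w=\lfloor c\sqrt n/\varepsilon\rfloor$ for a small constant $c$. We may assume $\sqrt n\le w\le n/4$. The *band* consists of the subsets of $\{1,\ldots,n\}$ of size between $n/2$ and $n/2+n/w$. Its uniform measure is $b=\Omega(\sqrt n/w)$.

Put $p_j=\binom jw/\binom nw$ and $p=p_{n/2}\le2^{-w}$. For sizes $j$ in the band, $p\le p_j\le e^4p$. Draw $N=\lfloor1/(2e^4p)\rfloor$ independent uniform $w$-sets. The $i$-th *cell* consists of the points of the band that contain the $i$-th set and no other.

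Each point of the band falls in a cell with probability at least $Np/2=\Omega(1)$. Each cell has measure at most $e^4pb\le b/N$. We can therefore fix the sets so that $\Omega(N)$ cells have measure $\Omega(b/N)$.

For a collection $A$ of these cells, let $f_A=1$ above the band, on the points of the band containing at least two of the sets, and on the cells of $A$. Let $f_A=0$ elsewhere. This function is monotone. The Gilbert–Varshamov bound gives $2^{\Omega(N)}$ such functions that pairwise differ on measure $\Omega(b)$.

Suppose that $f_A=0$, $f_{A'}=1$ and $z_0=0$ at $x$, while $y$ is below the band and has $z_0=1$. Then the two preferences rank $x$ and $y$ oppositely. Their distance is thus $\Omega(b)-o(1)$, which exceeds $4\varepsilon$ if $c$ is small. □

**Theorem 1.** *For $m$ large enough in terms of $\varepsilon$:*

*(i) If the Transfer Principle is replaced by Symmetry, $\exp(\Omega(\sqrt m/\varepsilon))$ questions are needed for some nominal costs with i.i.d. exponential delays, and for some product distribution on $\{0,\ldots,2m\}^m$.*

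*(ii) For i.i.d. exponential costs, $\log Q(P,\varepsilon)=\Omega(\varepsilon^{-1}\sqrt{\log m/\log\log m})$.*

*(iii) For some product distribution on $\{0,\ldots,2m^3\}^m$, $Q(P,\varepsilon)\ge m^{\Omega(1/\varepsilon^2)}$.*

**Proof.** (i) Let $x_k=m(m-k)+E_k$, or let $x_k$ be uniform on $\{2(m-k),2(m-k)+1\}$. With probability $1-o(1)$, $x_{(k)}=x_k$ for all $k$. Comparing each $x_{(k)}$ with a threshold that $x_k$ exceeds with probability $1/2$ gives $m$ symmetric, nondecreasing and almost uniform bits. Apply Lemma 1.

(ii) By the representation of Rényi (1953), $L_k=\sum_i\min(1,k/i)\,G_i$ with i.i.d. standard exponentials $G_i$. Let $B=\lceil\log m\rceil^4$ and $k_j=B^{2j+1}$, for all $j\ge0$ such that $B^{2j+2}\le m$. Write $L_{k_j}=U_j+U_j'$, where $U_j$ collects the indices $B^{2j}<i\le B^{2j+2}$.

The $U_j$ are independent and log-concave, with variance at least $k_j/2$. Moreover $\operatorname{Var}U_j'\le2k_j/B$. A log-concave density of variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007). Hence the L-increasing bit
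$$z_j=\mathbf 1[L_{k_j}>\operatorname{median}U_j+\mathbb EU_j']$$
differs from $\mathbf 1[U_j>\operatorname{median}U_j]$ with probability at most $4/\sqrt B$. Lemma 1 applies with $n=\Theta(\log m/\log\log m)$, and its preferences are robust.

(iii) Let $K=\lfloor c/\varepsilon^2\rfloor$ and $x_i(\beta)=2m^2(m-i)+\beta_i(m^2+i)$, where the $\beta_i$ are independent bits of mean $K/m$. These vectors are sorted.

Suppose that $L(x(\beta))\le L(x(\beta'))$. Since $\sum_i i<m^2$, every prefix of $\beta$ has at most as many ones as the same prefix of $\beta'$. If $|\beta|=|\beta'|$ and $\beta\neq\beta'$, this gives $\sum i\beta_i>\sum i\beta'_i$, contradicting the inequality for $L_m$. So either $\beta=\beta'$ or $|\beta|<|\beta'|$.

For $A\subseteq\{0,1\}^m$, define
$$u_A(x)=\max\{2|\beta|+\mathbf 1_A(\beta):L(x(\beta))\le L(x)\},$$
with $\max\emptyset=-1$. Then $u_A(x(\beta))=2|\beta|+\mathbf 1_A(\beta)$. Minimizing $(u_A,\sum_ix_i)$ lexicographically is a robust preference.

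Each layer $|\beta|=j$ with $K\le j\le K+\sqrt K$ has probability $\Omega(K^{-1/2})$ and at least $\binom mK$ elements. Choose the sets $A$ uniformly at random. Hoeffding's inequality gives $\exp(\Omega(\binom mK))$ sets such that every difference $A\setminus A'$ contains an eighth of each of these layers. Two points of one layer, taken in $A\setminus A'$ and $A'\setminus A$, are ranked oppositely. The distances are therefore $\Omega(K^{-1/2})$, which exceeds $4\varepsilon$ if $c$ is small. □

### 3.2 PROCEDURE

A subspace of $L^2$ *$\varepsilon$-approximates* $f$ if its squared distance to $f$ is at most $\varepsilon$. Suppose that $H\subseteq L^2(P)$ has dimension $N$, contains the constants, and $\varepsilon$-approximates every L-increasing Boolean function. We use the method of Linial et al. (1993):

**Questions:** ask $\lceil N^2/\varepsilon\rceil$ comparisons drawn independently from $P\otimes P$.

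**Estimation:** estimate by empirical means the coefficients of $\mathbf 1[x\succsim y]$ in an orthonormal basis of $H\otimes H$.

**Output:** predict $x\succsim y$ when the estimated function exceeds $1/2$.

The analysis relies on four standard facts about functions of independent variables (see O'Donnell, 2014, Chapter 8).

*(a) Degree.* Let $f=\sum_Af_A$ be the orthogonal Efron–Stein decomposition. The *influence* of variable $i$ is $\mathbb E\operatorname{Var}_if=\sum_{A\ni i}\|f_A\|^2$. Averaging out some variables moves $f$ by a squared distance at most their total influence. The weight $\sum_{|A|>k}\|f_A\|^2$ is at most the total influence divided by $k$. For Boolean $f$ it is also at most $\mathrm{NS}_{1/k}(f)$, where
$$\mathrm{NS}_\delta(f)=2\sum_A\big(1-(1-\delta)^{|A|}\big)\|f_A\|^2$$
is the probability that $f$ changes when each variable is resampled with probability $\delta$.

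*(b) Products.* If a subspace $H_j$ approximates the sections of $f$ in its $j$-th variable with average squared error $\varepsilon_j$, then $\bigotimes H_j$ $(\sum\varepsilon_j)$-approximates $f$. This holds because the projections commute.

*(c) Couplings.* Suppose that $\Pr[f(X)\ne f'(X')]\le\varepsilon$ for Boolean $f,f'$, and that $H'$ $\varepsilon$-approximates $f'$. Then $\{\mathbb E[h(X')\mid X]:h\in H'\}$ $4\varepsilon$-approximates $f$. In particular, auxiliary randomness is allowed.

*(d) Rounding.* Let $f$ be $[0,1]$-valued and nondecreasing in $M$ real variables, which we may take uniform. Round the variables up, or down, to multiples of $1/R$. The two resulting laws are within total variation $M/R$, so $f$ is within squared distance $M/R$ of a function of the rounded variables. If $f$ has weight $w$ above degree $k$, it is therefore $(w+M/R)$-approximated by a fixed subspace of dimension at most $(1+MR)^k$.

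**Proposition 1.** *The procedure has expected error at most $12\varepsilon$ for every robust preference.*

**Proof.** By transitivity, $\mathbf 1[x\succsim y]$ is L-increasing in $y$, and its complement is L-increasing in $x$. By (b), it is $2\varepsilon$-approximated by $H\otimes H$. Each of the $N^2$ estimates has variance at most $\varepsilon/N^2$. The expected squared error is thus at most $3\varepsilon$, and a wrong prediction requires a squared error of at least $1/4$. □

It remains to construct small subspaces $H$.

## 4 IDENTICAL LAWS AND EXPONENTIAL DELAYS

We first treat monotone functions of a random walk. We then express the Lorenz vector as such a function.

**Lemma 2.** *Let $S_1,\ldots,S_n$ be the partial sums of $n\geq 3$ i.i.d. exponentials $G_i$. Some subspace of dimension*
$$\exp\big(O(\varepsilon^{-1}\sqrt{\log n}\,\log(\varepsilon^{-1}\log n))\big)$$
*$\varepsilon$-approximates every Boolean $f$ that is nondecreasing in $(S_k)_k$ or in $(S_k/S_n)_k$.*

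**Proof.** At level $k\ge0$, cut $\{1,\ldots,n\}$ into consecutive blocks of length $2^k$, the last one possibly shorter. Write $G(I)=\sum_{i\in I}G_i$. A *split* is a variable $\log(G(I)/G(I'))$, where $I$ and $I'$ are the blocks numbered $2j-1$ and $2j$ at some level. It is *regular* if both blocks have full length.

By beta–gamma independence, the splits and $S_n$ are independent. They determine $G$ and have log-concave laws. Raising one of them lowers no $S_k$ and no $S_k/S_n$, so $f$ is nondecreasing in each.

Let $Y$ be one of these variables, standardized, so that its density is at most 1. If $h=\mathbf 1[Y>t]$ has mean $p$, then
$$\operatorname{Cov}(h,Y)=p(1-p)\big(\mathbb E[Y\mid Y>t]-\mathbb E[Y\mid Y\le t]\big)\ge p(1-p)\Big(\frac p2+\frac{1-p}2\Big).$$
The influence of $Y$ is therefore at most $2\operatorname{Cov}(f,Y)$. There is at most one irregular split per level. By Cauchy–Schwarz, these splits and $S_n$ have total influence $O(\sqrt{\log n})$.

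For the regular splits, let $W_{k,1},\ldots,W_{k,n_k}$ be the standardized variables $\log G(I)$ of the full blocks of level $k$. Put $\gamma_{k,j}=\operatorname{Cov}(f,W_{k,j})$. Bessel's inequality gives $\sum_j\gamma_{k,j}^2\le1/4$.

Moreover, $\gamma_{k,j}$ is nonincreasing in $j$. Indeed, $W_{k,j}-W_{k,j+1}$ is independent of the total of the two blocks, of the proportions inside each block, and of the other $G_i$. When those are fixed, $f$ is nondecreasing in this difference.

A regular split has influence at most $\sqrt2(\gamma_{k,2j-1}-\gamma_{k,2j})$. By telescoping, the regular splits have total influence at most
$$\sqrt2\,\operatorname{Cov}\Big(f,\ \sum_kW_{k,1}-\sum_kW_{k,n_k}\Big).$$
Two blocks are either disjoint or nested. If $I\subset I'$, then $\operatorname{Cov}(\log G(I),\log G(I'))=\operatorname{Var}\log G(I')$. Also $1/|I|\le\operatorname{Var}\log G(I)\le2/|I|$. Correlations between levels $k$ and $k'$ are thus $O(2^{-|k-k'|/2})$, and the total influence is $O(\sqrt{\log n})$.

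Finally, monotonicity and Bessel's inequality give $\gamma_{k,J}-\gamma_{k,n_k-J+1}\le J^{-1/2}$. Take $J=\lceil(\varepsilon^{-1}\log n)^2\rceil$, and average out the regular splits whose blocks are numbered between $J$ and $n_k-J+1$. Their total influence is $O(\varepsilon)$, and only $M=O(J\log n)$ variables remain. Apply (a) and (d), with $R=\lceil M/\varepsilon\rceil$ and degree $\lceil\varepsilon^{-1}\sqrt{\log n}\rceil$, and rescale $\varepsilon$. □

The next lemma extends Rényi's representation to unequal nominal costs. Its conclusion concerns the Lorenz vector, and this is where the Transfer Principle becomes useful.

**Lemma 3.** *There is a map $\Phi(a,G)$, defined for $a\in\mathbb R_+^m$ and positive $G_1,\ldots,G_m$, with two properties.*

*(i) If the $G_i$ are i.i.d. exponentials of mean $\mu$, then $\Phi(a,G)$ has the law of the sorted vector $a+\mu E$.*

*(ii) $L(\Phi(a,G))$ is nondecreasing in $L(a)$ and in the partial sums $S_k$ of $G$.*

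**Proof.** Let scenario $i$ enter a waiting room at time $a_i$. Let *exposure* accumulate at a rate equal to the number of waiting scenarios. One scenario leaves after exposure $G_m$, another after an additional exposure $G_{m-1}$, and so on. Let $x=\Phi(a,G)$ list the departure times. Exponential waiting times are memoryless, which gives (i).

The exposure accumulated after time $s$ is $T_s(x)-T_s(a)$. Hence $L_m(x)=L_m(a)+S_m$. Taking $s=x_{(k+1)}$ gives, for $1\le k<m$,
$$L_k(x)=S_k+k\,x_{(k+1)}+T_{x_{(k+1)}}(a).\tag{1}$$
At most $k$ of the $a_i$ exceed $x_{(k+1)}$. So $s\mapsto ks+T_s(a)$ is nondecreasing for $s\ge x_{(k+1)}$.

Let $L(a)\le L(a')$, $S\le S'$ and $x'=\Phi(a',G')$. Then $L_m(x)\le L_m(x')$. Suppose that $L_{k+1}(x)\le L_{k+1}(x')$. If $x_{(k+1)}\ge x'_{(k+1)}$, subtraction gives $L_k(x)\le L_k(x')$. Otherwise, (1) gives
$$L_k(x)\le S_k+k\,x'_{(k+1)}+T_{x'_{(k+1)}}(a)\le L_k(x').$$
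Property (ii) follows by downward induction. □

**Theorem 2.** *Suppose that $P$ has i.i.d. components with any law, or is a delay model of order $r$. Then*
$$\log Q(P,\varepsilon)=O\big(\varepsilon^{-1}\sqrt{\log m}\,\log(\varepsilon^{-1}\log m)\big).$$
*In the second case the implicit constant depends only on $r$.*

**Proof.** In the first case, the sorted costs have the law of $(\varphi(S_k/S_{m+1}))_{k\le m}$, where $\varphi$ is the common quantile function. Lemma 2 applies with $n=m+1$.

In the second case, apply Lemma 3 successively for $E^1,\ldots,E^q$. Every L-increasing function becomes a nondecreasing function of $Z_1,\ldots,Z_p$ and of $q$ independent exponential random walks. Use Lemma 2 for each walk and (d) for each $Z_j$, with accuracy $\varepsilon/r$, and combine the subspaces by (b).

In both cases, (c) and Proposition 1 conclude the proof. □

## 5 ARBITRARY INDEPENDENT COSTS

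Costs now lie in $\{0,\ldots,C\}$ with $C\ge1$. Put $d=\log_2(2mC)$ and $\nu=d/\varepsilon$. Functions of $s$ are defined on $\{0,\ldots,C\}$ and ordered pointwise. The letter $F$ denotes any nondecreasing Boolean map on the real functions of $s$.

A *profile* is a nonincreasing function of $s$ with values in $\{0,\ldots,C\}$. Raising one cost from $b-\tau$ to $b$ adds to $T(x)$ the *ramp*
$$[\tau,b](s)=\min(\tau,(b-s)_+).$$
It is a profile, and it is nondecreasing in its *size* $\tau$ and its *position* $b$.

### 5.1 STABILITY

We first extend to our setting, at a logarithmic loss, the noise stability of weighted sums (Peres, 2004; Blais et al., 2010).

**Lemma 4.** *Let $Y_i$ be independent random functions on an interval starting at $s_0$, each having constant sign and nonincreasing absolute value. Suppose that $|Y_i(s_0)|\le t$ and $\sum\mathbb EY_i(s_0)^2\le v$. For $q\ge1$, with probability at least $1-e^{-q}$,*
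$$\max_s\Big|\sum_i\big(Y_i(s)-\mathbb EY_i(s)\big)\Big|=O(\sqrt{qv}+qt).$$

**Proof.** Symmetrize with random signs and condition on the $Y_i$. The vectors $y(s)=(|Y_i(s)|)_i$ form a nonnegative chain, so
$$\|y(s)-y(s')\|^2\le\big|\|y(s)\|^2-\|y(s')\|^2\big|.$$
Together with $0$, they are covered by $1+u^{-2}$ balls of radius $u\|y(s_0)\|$, for every $u>0$. Dudley's entropy bound (Vershynin, 2018, Section 8.1) shows that the conditional $L^q$ norm of the maximum is $O(\sqrt q\,\|y(s_0)\|)$. By Bernstein's inequality, the $L^q$ norm of $\|y(s_0)\|^2$ is $O(v+qt^2)$. Markov's inequality concludes. □

**Lemma 5.** *Let $T=T^0+\sum\omega_i\Delta_i$, where the $\Delta_i$ are at most $m$ independent random profiles and the $\omega_i$ are independent fair bits, independent of $(T^0,\Delta)$. Given a profile $\theta$, put*
$$V(s)=\sum_i\mathbb E\min(\Delta_i(s),\theta(s))^2 .$$
*If $V\ge K\theta^2$, $K\ge1$ and $0<8\eta\le\sqrt K$, then*
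$$\Pr\big[F(T-\eta\sqrt V)\ne F(T+\eta\sqrt V)\big]=O\big(\eta\sqrt d+d\,e^{-\eta\sqrt K/2}\big).$$

**Proof.** The function $V$ is nonincreasing, with values in $\{0\}\cup[1,mC^2]$. Call *scales* the nonempty intervals $\{s:4^j\le V(s)<4^{j+1}\}$. There are at most $d$ of them. Let $s_j$ be the last point of scale $j$, and put
$$y_{ij}=\frac{\min(\Delta_i(s_j),\theta(s_j))}{\sqrt{V(s_j)}}\le\frac1{\sqrt K},\qquad p_i=8\eta\max_jy_{ij}\le1 .$$
Reset each $\omega_i$ to 0 with probability $p_i$, independently, and call the result $T'$.

Given $(T^0,\Delta)$, the $\chi^2$ divergence of the new bits from the old ones is $\prod(1+p_i^2)-1$. Their total variation distance is thus at most $(\sum p_i^2)^{1/2}$. Since $\sum_i\mathbb Ey_{ij}^2=1$, we obtain $\mathbb EF(T)-\mathbb EF(T')\le8\eta\sqrt d$.

The sum of $y_{ij}$ over the bits that change has independent terms in $[0,K^{-1/2}]$ and mean at least $4\eta$. By Chernoff's bound, it is at least $2\eta$ except with probability $e^{-\eta\sqrt K/2}$. When this holds for all $j$, we have $T'\le T-\eta\sqrt V$. This bounds $\mathbb EF(T)-\mathbb EF(T-\eta\sqrt V)$. The upward shift is symmetric. □

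**Proposition 2.** *Let $D_i$ be at most $m$ independent random functions, such that any two values of $D_i$ differ by a profile up to sign. Then*
$$\mathrm{NS}_\delta\Big(F\big(\textstyle\sum_i D_i\big)\Big)=O\big(\sqrt{\delta\,d\log(2/\delta)}\big).$$

**Proof.** We may assume that $\delta d$ is small. As in Blais et al. (2010), draw two independent copies of each $D_i$, condition on them, and select one by a fair bit $\omega_i$. It suffices to treat $F(T^0+\sum\omega_i\Delta_i)$ with fixed profiles $\Delta_i$, each bit being flipped with probability $\delta$.

Let $q=\log(2/\delta)$ and $K=\lceil q/\delta\rceil$. Let $\theta(s)$ be the $K$-th largest $\Delta_i(s)$, or 0 if there is none. The function $V$ of Lemma 5 satisfies $V\ge K\theta^2$. Call $i$ *large* if $\Delta_i(s)>2\theta(s)$ for some $s$.

There are at most $K(d+1)$ large indices. To see this, divide the values of $s$ into at most $d+1$ intervals, on each of which $\theta=0$ or $2^j\le\theta<2^{j+1}$. If $i$ is large on an interval with first point $s^*$, then $\Delta_i(s^*)>\theta(s^*)$. This holds for fewer than $K$ indices.

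For a monotone Boolean function, bit $i$ is pivotal with probability twice its covariance with $2\omega_i-1$. By Cauchy–Schwarz, flipping the large bits changes the function with probability at most $\delta\sqrt{K(d+1)}$.

Flipping the other bits adds centered terms, bounded by $2\theta\le2\sqrt{V/K}$, with total variance at most $4\delta V$. Apply Lemma 4 on each scale. Except with probability $de^{-q}$, the total change is at most $\eta\sqrt V$, where $\eta=c'\sqrt{q\delta}$ for a constant $c'\ge2$. Lemma 5 then bounds the probability that $F$ changes by $O(\sqrt{q\delta d}+de^{-q})$. □

### 5.2 DECOMPOSITION

Proposition 2 alone gives a subspace of dimension about $(mC)^{d/\varepsilon^2}$. To remove the factor $d$ from the exponent, we treat small fluctuations and rare jumps separately.

Small fluctuations will be observed through a few noisy statistics. The next lemma exploits this. It is an elementary relative of the hypercontractive inequalities for global functions of Keevash et al. (2024).

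**Lemma 6.** *Let $X$ have independent components, and let $Z$ have a positive conditional density $p(z\mid x)$. Suppose that this density changes by a factor at most $e$ when one component of $x$ changes, and at most $e^h$ when all do, where $h\ge1$. For each integer $k\geq 1$, there is a subspace $H$ of dimension at most $e^2(6h)^k/\varepsilon$ such that, for all Boolean $f$ and $u$,*
$$\operatorname{dist}(f,H)^2\le2\big(\mathrm{NS}_{1/k}(f)+\Pr[f(X)\ne u(Z)]+\varepsilon\big).$$

**Proof.** Let $\alpha=1+1/h$ and $\rho^2=1/(6h)$. Let $U$ be the product of the operators $\rho\,\mathrm{Id}+(1-\rho)\mathbb E_i$, which multiplies $g_A$ by $\rho^{|A|}$. We claim that $\|Ug\|_2\le\|g\|_\alpha$ whenever $g>0$ and each variable changes $g$ by a factor at most $e$.

For one variable, normalize $\mathbb Eg=1$, so that $g\le e$. Taylor's formula gives
$$\|g\|_\alpha^2\ge\mathbb Eg^\alpha\ge1+\frac{\operatorname{Var}g}{2eh}\ge\|Ug\|_2^2 .$$
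For several variables, the hypothesis is preserved by restriction and by averaging. Apply the one-variable inequality in the first variable, exchange the $L^\alpha$ and $L^2$ norms by Minkowski's inequality, and use induction. This proves the claim.

The likelihood ratio $g_z=p(z\mid\cdot)/p(z)$ has mean 1 and is at most $e^h$, so $\|g_z\|_\alpha\le e$. Its part of degree at most $k$ therefore has squared norm at most $e^2(6h)^k$. This also bounds the squared Hilbert–Schmidt norm of the operator $\Pi$ that sends $u$ to the part of degree at most $k$ of $\mathbb E[u(Z)\mid X]$.

Let $H$ be spanned by the left singular vectors of $\Pi$ with singular value above $\sqrt\varepsilon$. It has the required dimension and $\varepsilon$-approximates $\Pi u$. Finally, $\|f-\Pi u\|^2\le\mathrm{NS}_{1/k}(f)+\Pr[f\ne u]$. □

Rare jumps cannot be summarized so coarsely, as the proof of Theorem 1(iii) shows. However, the degree of $F$ in the digits that follow the first $r$ digits of their sizes is only about $d/(r\varepsilon^2)$.

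**Lemma 7.** *Let $J_1,\ldots,J_M$ be independent, with $M\le\min(m,\nu^{32})$, each being zero or a ramp up to sign. Suppose that $\sum_g\Pr[J_g\ne0]^2\le4\varepsilon$. Some subspace of dimension $\exp(O(\varepsilon^{-2}d\log^4\nu))$ $O(\varepsilon)$-approximates every function $F(\sum J_g)$.*

**Proof.** *Cells.* Let $R=\lceil\nu^{34}\rceil$, and let $r_0$ be the least even integer with $2^{r_0/2}\ge\nu^{32}$. Put $r_j=2^jr_0$, stopping at the first index $j^*$ with $r_{j^*}\ge d$. Thus $j^*=O(\log\nu)$.

For a nonzero $J_g=\pm[\tau,b]$, the *record* of level $j$ has three entries:

- the sign;
- the number $\tau^-$ obtained by zeroing all but the $r_j$ leading binary digits of $\tau$;
- the index of $b$ among $R$ equiprobable quantile intervals of its law given the sign and $\tau^-$, with ties broken by auxiliary randomness.

Let $b^-\le b\le b^+$ be the endpoints of this quantile interval. Given the sign and $\tau^-$, the laws of $b^-$ and $b^+$ are within total variation $1/R$.

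The *cell* of level $j$ consists of the records of levels $0,\ldots,j$, and zero has its own cell. There are $\exp(O(r_j))$ such cells. At level $j^*$ the size is known exactly. As in (d), $F$ is then within squared distance $M/R$ of a function of the cells of level $j^*$.

*Resampling within cells.* Fix $j<j^*$ and $r=r_j$. Mark each index $g$ with probability $\delta$, and resample each marked $J_g$ within its cell of level $j$. We claim that $F$ changes with probability
$$O\big(\sqrt{\delta\,(d/r)\log\nu}+\nu^{-2}\big).\tag{2}$$
It suffices to resample the positive jumps. The negative ones are treated afterwards, replacing $F(T)$ by $1-F(-T)$.

Let $T=\sum J_g$. Obtain $T^-$ and $T^+$ by replacing each marked positive jump by $[\tau^-,b^-]$ and $[\tau^-,b^+]$ respectively. Both $T$ and its resampled version are at least $T^-$. So $F$ changes with probability at most
$$2\big(\mathbb EF(T)-\mathbb EF(T^-)\big)\le2\big(\mathbb EF(T)-\mathbb EF(T^+)\big)+2M/R .$$

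Since $\Pr[J_g\ne0]\le1/2$, we can write $J_g=\omega_gJ_g'$, with an independent fair bit $\omega_g$. Condition on the *candidates* $J_g'$. Divide the positive candidates into at most $3d/r$ classes, given by $2^{kr/2}\le\tau<2^{(k+1)r/2}$. In each class, call *leaders* the $K'=\lceil6\delta^{-1}\log\nu\rceil$ candidates of highest position, or all candidates if there are fewer.

Let $T'$ be $T$ with the marked leaders removed. The total variation estimate in the proof of Lemma 5 gives
$$\mathbb EF(T)-\mathbb EF(T')\le\delta\sqrt{3K'd/r}.$$
Except with probability $O(\nu^{-2})$, every class containing a non-leader also contains a marked leader with $\omega_g=1$. We check, class by class, that $T^+\ge T'$ in that case.

Truncating the sizes of the marked non-leaders of class $k$ loses at most $M2^{(k+1)r/2-r}\le2^{kr/2}$ in total. A loss occurs at $s$ only if one of them satisfies $b-s>\tau^-\ge2^{kr/2}$. At such a point, a marked leader with $\omega_g=1$ contributes at least $2^{kr/2}$ to $T^+$ and nothing to $T'$. This proves (2).

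*Counting.* Decompose the functions of each $J_g$ orthogonally along its nested cells: constants, new functions of level $0$, new functions of level $1$, and so on. Take the product of these decompositions. Resampling within the cells of level $j$ multiplies a component by $(1-\delta)^n$, where $n$ is its number of factors above level $j$.

Put $n_j=\lceil d\log^3\nu/(r_j\varepsilon^2)\rceil$. For $1\le j\le j^*$, apply (2) at level $j-1$ with $\delta=1/n_j$. The components with more than $n_j$ factors of level at least $j$ have total weight $O(\varepsilon/\log\nu)$.

For $j=0$ the corresponding weight is $O(\varepsilon)$, by the proof of Proposition 2. Indeed, except with probability $4\varepsilon$, no $J_g$ is nonzero in both of its two copies, and the copies then differ by profiles up to sign.

The remaining components, of level at most $j^*$, span a subspace of dimension at most
$$\prod_{j\le j^*}\big(1+Me^{O(r_j)}\big)^{n_j}=\exp\big(O(\varepsilon^{-2}d\log^4\nu)\big).\qquad\square$$

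The main result can now be assembled.

**Theorem 3.** *For every product distribution $P$ on $\{0,\ldots,C\}^m$, with $d=\log_2(2mC)$,*
$$\log Q(P,\varepsilon)=O\big(\varepsilon^{-2}d\log^4(d/\varepsilon)\big).$$

**Proof.** An L-increasing Boolean function can be written $f(x)=F(T(x))$, where $F(t)=\max\{f(y):T(y)\le t\}$, $y$ ranges over $\{0,\ldots,C\}^m$, and $\max\emptyset=0$. We construct a subspace, independent of $F$, that $O(\varepsilon)$-approximates $f$.

*Small and large values.* Let $a_i$ be an integer median of $x_i$, and put $D_i(s)=(x_i-s)_+-(a_i-s)_+$. Then $T(x)=T(a)+\sum D_i$, and each $D_i$ is zero or a ramp up to sign.

Let $K=\nu^{14}$, and let $\theta(s)$ be the least integer $t\ge0$ such that $\sum_i\Pr[|D_i(s)|>t]<K$. This defines a profile. A value of $D_i$ is *small* if $|D_i|\le2\theta$, and *large* otherwise. The count made in Proposition 2 bounds the expected number of large values by $K(d+1)\le2\nu^{15}$.

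Realize $D_i$ as a fair choice between two independent copies, with absolute difference $\Delta_i$. Since $a_i$ is a median, $\Delta_i\ge|D_i|$ with probability at least $1/2$ given $D_i$. The function $V$ of Lemma 5 thus satisfies
$$V\ge\tfrac12\sum_i\mathbb E\min(|D_i|,\theta)^2\ge K\theta^2/2 .$$
Lemma 5, with $\eta=O(1/\nu)$, now yields:

($*$) *Any perturbation of $T(x)$ that is $O(\sqrt V/\nu)$ with probability $1-O(\varepsilon)$ changes $F$ with probability $O(\varepsilon)$.*

*Three independent parts.* Call $i$ *heavy* if $D_i$ is large with probability above $\nu^{-16}$, and *light* otherwise. There are at most $2\nu^{31}$ heavy indices. For light $i$, write
$$D_i=(1-\beta_i)Y_i+\beta_iB_i ,$$
where the bit $\beta_i$, the small value $Y_i$ and the large value $B_i$ are independent. Put $Y=\sum Y_i$ and $W=\sum\mathbb EY_i^2$. Then $W\le16V$.

Partition the light indices into at most $\nu^{32}$ groups, each satisfying $\sum\mathbb E\beta_i\le2\nu^{-16}$. Let $J_g=B_i$ if $i$ is the only index of group $g$ with $\beta_i=1$, and let $J_g=0$ otherwise. The hypothesis of Lemma 7 holds, and $\sum J_g=\sum\beta_iB_i$ except with probability $4\varepsilon$.

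Apply Lemma 4 on each scale with $q=\nu$. With probability $1-O(\varepsilon)$, the sum $\sum\beta_iY_i$ is within $O(\sqrt V/\nu)$ of its mean. By ($*$) and (c), we may replace $f$ by
$$F\Big(T^0+\sum_{i\text{ heavy}}D_i+\sum_gJ_g+Y\Big),\tag{3}$$
where $T^0$ is deterministic. By (b), the three random parts can be treated separately.

Let $k=\lceil\varepsilon^{-2}d\log\nu\rceil$. Proposition 2 gives $\mathrm{NS}_{1/k}=O(\varepsilon)$ for every section in the heavy variables, and for every section in the $Y_i$. For the heavy part, (d) then provides a subspace of dimension $\nu^{O(k)}$. Lemma 7 handles the $J_g$.

*The small part.* Where $V=0$ we have $Y=0$. Cut each scale $j$ into $O(\nu^3)$ intervals on which $W$ varies by at most $4^j\nu^{-3}$. There are $O(\nu^4)$ intervals $I$ in all. Let $s_I$ be the last point of $I$.

Let $Z_I$ be $(Y(s_I)-\mathbb EY(s_I))/\sqrt{V(s_I)}$, clipped to $[-\nu,\nu]$, plus an independent Laplace variable of scale $\nu^{-2}$. This is the mechanism of Dwork et al. (2006). Changing one $Y_i$ moves each clipped statistic by $O(\nu^{-7})$. It therefore changes the log-density of $Z$ by $O(\nu^4\nu^{-7}\nu^2)\le1$. Changing all the $Y_i$ changes it by at most $h=O(\nu^7)$.

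On an interval $I$ with first point $s_0$,
$$\sum_i\mathbb E\big(Y_i(s_0)-Y_i(s_I)\big)^2\le W(s_0)-W(s_I).$$
Apply Lemma 4 with $q=\nu$ to the functions $Y_i-Y_i(s_I)$ on $I$, and to the values $Y_i(s_I)$. Except with probability $O(\nu^4e^{-\nu})$, no clipping occurs, every Laplace variable is at most $1/\nu$ in absolute value, and
$$\big|Y(s)-\mathbb EY(s)-Z_I\sqrt{V(s_I)}\big|=O\big(\sqrt{V(s)}/\nu\big)\qquad\text{for all }I\text{ and }s\in I .$$
By ($*$), the sections of (3) in the $Y_i$ agree with Boolean functions of $Z$, up to an average error $O(\varepsilon)$. Lemma 6 approximates them by a subspace of dimension $\nu^{O(k)}$.

The product of the three subspaces has dimension $\exp(O(\varepsilon^{-2}d\log^4\nu))$. Add the constants, rescale $\varepsilon$ and apply Proposition 1. □

## 6 CONCLUSION

For the distributions considered here, P-Monotonicity and the Transfer Principle bound the number of questions without any parametric criterion. The logarithm of this number is of order $\varepsilon^{-1}\sqrt{\log m}$ in the worst case over i.i.d. costs and delay models of bounded order. It is of order $\varepsilon^{-2}\log m$ in the worst case over independent integer costs bounded by $2m^3$. Both statements hold for fixed small $\varepsilon$, up to powers of $\log\log m$. They are asymptotic, and the constants are far from practical.

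Three questions remain open. The first is whether the factor $\log^4(d/\varepsilon)$ can be removed from Theorem 3. The second is whether Theorem 2 extends to Gaussian noise around arbitrary nominal costs. The third is computational: one would like to construct the subspace of Theorem 3 efficiently, and to use the elicited relation to guide the search in a state space graph, where the costs of competing paths are usually dependent.

## References

N. Benabbou, C. Gonzales, P. Perny and P. Viappiani (2015). Minimax regret approaches for preference elicitation with rank-dependent aggregators. *EURO J. Decision Processes* 3.

H. Black (2024). Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. *RANDOM*.

E. Blais, C. Canonne, I. Oliveira, R. Servedio and L.-Y. Tan (2015). Learning circuits with few negations. *RANDOM*.

E. Blais, R. O'Donnell and K. Wimmer (2010). Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

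N. Bourdache and P. Perny (2019). Active preference learning based on generalized Gini functions: application to the multiagent knapsack problem. *AAAI*.

N. Bshouty and C. Tamon (1996). On the Fourier spectrum of monotone functions. *J. ACM* 43.

K. M. Chong (1976). An induction theorem for rearrangements. *Canadian J. Math.* 28.

C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

N. Harms and Y. Yoshida (2022). Downsampling for testing and learning in product distributions. *ICALP*.

P. Keevash, N. Lifshitz, E. Long and D. Minzer (2024). Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37.

N. Linial, Y. Mansour and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.

L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

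R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

K. S. Pardeshi, I. Shapira, A. Procaccia and A. Singh (2024). Learning social welfare functions. arXiv:2405.17700.

Y. Peres (2004). Noise stability of weighted majority. arXiv:math/0412377.

P. Perny and O. Spanjaard (2003). An axiomatic approach to robustness in search problems with multiple scenarios. *UAI*. arXiv:1212.2496.

A. Rényi (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4.

M. Talagrand (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
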